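# Block Order in Multi-block Calibration: The Exact Cyclic Exponent for Weakly Coupled Convex Losses

Claude

*Autonomous unpublished manuscript*

Multi-block calibration fits one group of computer model parameters at a time, each to its own block of data. We determine how many passes over the blocks it needs when the pooled loss is smooth, convex and weakly coupled. Weak coupling means that at every point the Hessian dominates $1-\rho$ times its block diagonal, where $0<\rho<1$. Suppose each block has condition number at most $\kappa$ and each inner loop achieves at least half of the decrease available to its block. For any fixed number of blocks, the cyclic order then halves the error within $\kappa^{(1+\rho)/2+o(1)}$ passes. No smaller exponent is valid for all numbers of blocks, even with exact block minimization. Starting each pass at a random block needs only $\kappa^{\rho+o(1)}$ passes. Without strong convexity, the random start has expected error $k^{-1/\rho+o(1)}$ after $k$ passes, whereas no power better than $k^{-1}$ holds for the cyclic order for all numbers of blocks. The lower bounds use a large fixed number of blocks of growing dimension.

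*Key words:* Block coordinate descent, computer model calibration, worst-case complexity

## 1. Introduction

Calibration estimates the unobservable parameters of a computer model from field data (Kennedy and O'Hagan 2001). Jeong et al. (2023) observed that different groups of parameters often act on different, overlapping subsets of the data. Their multi-block calibration algorithm (M-BC) visits the groups in a fixed cycle. An inner loop fits each group to its own data, and one pass over all groups is an outer iteration.

Their convergence theorems assume inequalities about the iterates that cannot usually be checked in advance, and two questions remain. First, they argue that the cost of M-BC is governed by the condition numbers of the individual blocks. How does the number of outer iterations depend on these? Second, they note that the order of the blocks may matter, although their experiments with three blocks show no clear effect. How much can it matter?

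For a quadratic loss, exact block minimization removes the conditioning inside each block, and only the coupling between blocks counts. For a nonquadratic loss, the curvature of one block changes as the others move. The standard global bounds are then linear in the block condition number $\kappa$, for both cyclic and random orders, however weak the coupling.

We answer both questions for convex losses with a pointwise coupling bound $\rho<1$. Our contributions are as follows.

- We prove that the worst-case exponent of $\kappa$ for cyclic M-BC, taken over all fixed numbers of blocks, is exactly $(1+\rho)/2$.
- We show that order changes the exponent. A random starting block gives exponent at most $\rho$. As $\rho\to0$, this tends to zero while the cyclic exponent stays above $1/2$.
- For convex losses, we show that weak coupling does not improve the cyclic rate $k^{-1}$ by any power that is uniform in the number of blocks. It improves the random-start rate to $k^{-1/\rho+o(1)}$.

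**Table 1.** Worst-case behavior under Assumptions 1–3, up to $o(1)$ in the exponents. Sharpness refers to the worst case over the number of blocks.

| | Passes to halve the error (strongly convex) | Error after $k$ passes (convex) |
|---|---|---|
| Earlier bounds, either order | $\kappa$ | $k^{-1}$ |
| Cyclic order | $\kappa^{(1+\rho)/2}$, sharp | $k^{-1}$, sharp |
| Random start | at most $\kappa^{\rho}$ | at most $k^{-1/\rho}$ |

Section 2 describes the settings that motivate the question, and Section 3 reviews related work. Section 4 formulates the problem, Section 5 states the results, and Section 6 concludes. All proofs are in the supplement that follows the conclusion.

## 2. Applications

The building energy model of Jeong et al. (2023) has global, cooling-season and heating-season parameters. Finer schedules lead to more blocks, as do the regional parameters of the epidemic models they describe. Such blocks come with a natural fixed order, such as the calendar.

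The number of outer iterations is the relevant cost when each block has an efficient solver, or when moving between blocks requires a new simulation setup or an exchange between data owners. Our results cover these settings only when the loss is convex, which we do not claim for any particular simulator. They apply equally to block minimization outside calibration.

## 3. Literature Review

### 3.1. Convergence of Block Methods

For quadratics, Xu and Zikatanov (2002) give an exact formula for the contraction factor. For smooth losses, the Hessian at the solution determines the local rate (Bezdek et al. 1987, Smyth 1996).

The known global bounds for unaccelerated block methods are of order $\kappa$ in the strongly convex case and $1/k$ in the convex case. See Nesterov (2012) for random selection, Beck and Tetruashvili (2013) and Hong et al. (2017) for the cyclic order, and Both (2019) for two blocks. Kamri et al. (2025) sharpen the constants by performance estimation. Tai and Xu (2002) and Ha and Barber (2017) bound interactions between blocks in fixed norms. Our condition instead compares the interaction with the curvature at the same point.

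Sun and Ye (2021) show that the cyclic order can be slower than random selection by a factor quadratic in the number of blocks. Lee and Wright (2019) show that random permutations repair that example. These separations use quadratics and leave the power of the condition number unchanged. Our separation is in that power, with the number of blocks fixed.

### 3.2. Sources of the Techniques

Our upper bounds use a Gaussian interpolation in the style of the convexity inequality of Kahane (1985). The logarithm in Theorem 1 parallels the one found by Oswald (1994) for linear Gauss–Seidel, where it multiplies the bound instead of the exponent.

The trajectory in our lower bound circulates along edges of a cube, as in the nonconvex example of Powell (1973). We also use infimal convolution and the idea of prescribing a trajectory and then interpolating it by a convex function (Taylor et al. 2017).

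## 4. Problem Formulation

### 4.1. Block Losses and the Pooled Loss

Let $\theta=(\theta_1,\dots,\theta_B)\in\mathbb R^p$ consist of $B\ge2$ blocks. Let $\eta(\mathbf x_j,\theta)$ be the model output for observation $y_j$, and let $\mathcal I_b$ index the $n_b$ observations associated with $\theta_b$. The block losses and the pooled loss are

$$F_b(\theta)=\frac1{n_b}\sum_{j\in\mathcal I_b}\big(y_j-\eta(\mathbf x_j,\theta)\big)^2,\qquad F(\theta)=\frac1n\sum_{j=1}^n\big(y_j-\eta(\mathbf x_j,\theta)\big)^2 .$$

We suppose that $\theta_b$ affects only the outputs indexed by $\mathcal I_b$, as in the three numerical examples of Jeong et al. (2023). Then $nF-n_bF_b$ does not depend on $\theta_b$. Minimizing $F_b$ over $\theta_b$ is therefore the same as minimizing $F$ over $\theta_b$, and we work with $F$ from now on.

Conversely, every smooth function that is bounded below is a pooled loss up to an additive constant: write it as one squared residual shared by all blocks.

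**ASSUMPTION 1.** *$F$ is twice continuously differentiable and has bounded sublevel sets. Its diagonal Hessian blocks satisfy $\mu_bI\preceq\nabla^2_{bb}F\preceq L_bI$ everywhere, with $\mu_b\ge0$.*

If all $\mu_b>0$, let $\kappa$ be an upper bound on $\max_bL_b/\mu_b$. Write $\theta^*$ for a minimizer, and define

$$\Delta(\theta)=F(\theta)-F(\theta^*),\qquad \delta_b(\theta)=F(\theta)-\min_{\theta_b'}F(\theta_b';\theta_{-b}),\qquad \|v\|_L^2=\sum_bL_b\|v_b\|^2 .$$

Let $R$ be the largest value of $\|\theta-\theta^*\|_L$ on the sublevel set of the starting point.

### 4.2. Coupling between Blocks

Let $D(H)$ denote the block diagonal part of a matrix $H$. Let $\mathcal C_\rho$ be the set of positive semidefinite matrices with $H\succeq(1-\rho)D(H)$.

**ASSUMPTION 2.** *For some $\rho\in(0,1)$, $\nabla^2F(\theta)\in\mathcal C_\rho$ for every $\theta$.*

For two blocks, this says that the canonical correlations of the Hessian are at most $\rho$. The assumption implies convexity and is invariant under linear changes of variables inside blocks. It holds, for instance, when the shared observations contribute a convex loss and the observations exclusive to each block supply at least a fraction $1-\rho$ of that block's curvature.

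## 5. Convergence Properties of Multi-block Calibration

### 5.1. Algorithm

An outer iteration of *cyclic M-BC* runs the inner loops for blocks $1,\dots,B$ in this order. An outer iteration of *random-start M-BC* runs the same cycle, beginning at a block drawn uniformly and independently. We write $\theta^k$ for the iterate after $k$ outer iterations.

**ASSUMPTION 3.** *An inner loop for block $b$ that starts at $\theta$ decreases $F$ by at least $\delta_b(\theta)/2$.*

Exact block minimization satisfies this assumption. In the strongly convex case, so do $\lceil\kappa\log2\rceil$ gradient steps of size $1/L_b$.

### 5.2. Convergence Analysis

The main tool bounds the gain from moving all blocks together by the gain from moves dominated by one block. Write $t\odot v=(t_1v_1,\dots,t_Bv_B)$, and let $t_{(2)}$ be the second largest entry of $t\in\mathbb R^B$.

**LEMMA 1 (Decoupling lemma).** *Suppose Assumptions 1 and 2 hold, and let $\rho/(1+\rho)<\alpha<1/2$. Fix $z,v\in\mathbb R^p$ and put $\Psi(t)=F(z)-F(z+t\odot v)$. If $\delta,\Pi>0$ and $\Psi(t)\le\delta+\Pi t_{(2)}$ on $[0,1]^B$, then*

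$$\Psi(\mathbf 1)\le\max\big\{4\delta,\ CB^2\delta\,(\Pi/\delta)^{2\alpha}\big\},$$

*where $C$ depends only on $\rho$ and $\alpha$.*

The hypothesis alone gives the first power of $\Pi/\delta$. Weak coupling lowers this power to nearly $2\rho/(1+\rho)$.

**COROLLARY 1.** *Suppose Assumptions 1 and 2 hold, and take $\alpha$ as in Lemma 1. Let $z\ne w$, and let $\delta$ be the largest $\delta_b(z)$ among the blocks in which they differ. Then, with $C=C(B,\rho,\alpha)$,*

$$F(z)-F(w)\le C\max\big\{\delta,\ \delta^{1-\alpha}\|w-z\|_L^{2\alpha}\big\}.$$

**THEOREM 1 (Strongly convex case).** *Suppose Assumptions 1–3 hold with all $\mu_b>0$.*

*(a) If $\beta>\min\{(1+\rho)/2,\ \rho\lceil\log_2B\rceil\}$, cyclic M-BC satisfies*
$$\Delta(\theta^k)\le(1-c\kappa^{-\beta})^k\Delta(\theta^0).$$

*(b) If $\beta>\rho$, random-start M-BC satisfies*
$$\mathbb E\,\Delta(\theta^k)\le(1-c\kappa^{-\beta})^k\Delta(\theta^0).$$

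*In both parts, $c>0$ depends only on $B$, $\rho$ and $\beta$.*

**THEOREM 2 (Convex case).** *Suppose Assumptions 1–3 hold, and let $k\ge1$. Cyclic M-BC satisfies $\Delta(\theta^k)\le16B^2R^2/k$. For every $0<q<1/\rho$, random-start M-BC satisfies $\mathbb E\,\Delta(\theta^k)\le CR^2k^{-q}$, with $C=C(B,\rho,q)$.*

The cyclic bound in Theorem 2 has the known order and is included for comparison.

### 5.3. Sharpness of the Cyclic Bounds

Our main result shows that neither cyclic exponent can be improved uniformly in $B$.

**THEOREM 3 (Lower bounds).** *Fix $\rho\in(0,1)$, and run cyclic M-BC with exact block minimization.*

*(a) For every $\beta<(1+\rho)/2$ there is a number of blocks $B$ with the following property. For all sufficiently large $\kappa$, some loss satisfying Assumptions 1 and 2 with $L_b/\mu_b\le\kappa$, and some starting point, give*

$$\Delta(\theta^k)\ge\tfrac12\Delta(\theta^0)>0\qquad\text{for all }k\le\kappa^\beta .$$

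*(b) For every $q>1$ there is a number of blocks $B$ with the following property. For all sufficiently large $k$, some loss satisfying Assumptions 1 and 2, and some starting point, give $\Delta(\theta^k)\ge R^2k^{-q}>0$.*

The losses in both parts are strongly convex. By continuity, the bounds therefore persist, up to a constant factor, when each inner loop takes sufficiently many gradient steps.

In these losses, each block has one coordinate that switches between 0 and 1 at every visit. A large decrease is always available from some block, but never from the block whose turn it is. A random start finds such a block with probability at least $1/B$.

Many blocks are necessary for the full effect. By Theorem 1(a), the cyclic exponent is at most $2\rho$ for three blocks, and it can reach $1/2$ only if $\lceil\log_2B\rceil\ge1/(2\rho)$.

## 6. Conclusion

For weakly coupled convex losses, the exact worst-case exponent of cyclic multi-block calibration, over all numbers of blocks, is $(1+\rho)/2$. Drawing the first block of each pass at random lowers it to at most $\rho$ and adds no block solves to a pass.

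We have not determined the cyclic exponent at each fixed $B$. Nonconvex losses, and parameters that affect data outside their own block, are also outside our results.

## Supplement A. Proofs of the Upper Bounds

### A.1. Properties of the Coupling Condition

The set $\mathcal C_\rho$ is a convex cone. It contains all block diagonal positive semidefinite matrices, and it is preserved by linear substitutions that act within blocks. We need two further properties.

**LEMMA A.1.** *(a) If $A\in\mathcal C_\rho$ and $(1-\delta)A\preceq H\preceq(1+\delta)A$ with $0\le\delta<1$, then $H\in\mathcal C_{\rho'}$, where $1-\rho'=(1-\rho)(1-\delta)/(1+\delta)$.*

*(b) Let $J(s,t)$ be $C^2$ on a product of open convex sets, with $\nabla^2J\in\mathcal C_\rho$ for the blocks $(s_b,t_b)$. Suppose $\nabla^2_{ss}J\succ0$ and $j(t)=\min_sJ(s,t)$ is always attained. Then $j$ is $C^2$, $\nabla^2j\in\mathcal C_\rho$, and $\nabla^2j\preceq\nabla^2_{tt}J$ at the minimizer.*

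*Proof.* Part (a) follows from $D(H)\preceq(1+\delta)D(A)$.

For (b), the implicit function theorem shows that $j$ is $C^2$, with quadratic form $\nabla^2j[v]=\min_w\nabla^2J[(w,v)]$. Taking $w=0$ gives the last claim. Moreover,

$$\nabla^2j[v]\ge(1-\rho)\sum_b\min_{w_b}\nabla^2_{bb}J[(w_b,v_b)]\ge(1-\rho)\sum_b\nabla^2_{bb}j[v_b],$$

because $\nabla^2_{bb}j[v_b]$ is a minimum over all of $w$. ∎

### A.2. Proof of Lemma 1

Put $\gamma=1-\rho$. For $t\ge0$, define

$$\bar\Psi(t)=\max\{\Psi(s):0\le s_b\le\min(t_b,1)\text{ for all }b\}.$$

This function is nonnegative, bounded and nondecreasing. It satisfies $\bar\Psi(t)\le\delta+\Pi t_{(2)}$.

*Step 1: comparing common and independent noise.* Let $\zeta,\xi_1,\dots,\xi_B$ be independent copies of the process $\exp(W_\tau-\tau/2)$, where $W$ is a standard Brownian motion. We claim that

$$\mathbb E\,\bar\Psi\big(\zeta(\tau/\gamma)\,t\big)\le\mathbb E\,\bar\Psi\big(\xi(\tau)\odot t\big).\tag{A.1}$$

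For $\lambda>0$, consider the smooth approximation

$$\Psi_\lambda(t)=\max_{s\in\mathbb R^B}\Big\{\Psi(s)-\lambda\sum_b\big(e^{(s_b-t_b)/\lambda}+e^{-s_b/\lambda}+e^{(s_b-1)/\lambda}\big)\Big\}.$$

For $t\ge0$ we have $\bar\Psi-3B\lambda\le\Psi_\lambda\le\sup\Psi<\infty$. The penalty at the maximizer is therefore at most $\sup\Psi+3B\lambda$. This forces the maximizer toward the box defining $\bar\Psi$ as $\lambda\to0$, so $\Psi_\lambda\to\bar\Psi$ boundedly.

By Lemma A.1(b), $Q=-\nabla^2\Psi_\lambda$ lies in $\mathcal C_\rho$. That lemma and the penalty bound also show that, for fixed $\lambda$, the first two derivatives of $\Psi_\lambda$ are bounded on $t\ge0$.

Let $U=\zeta((\tau-r)/\gamma)\,\xi(r)\odot t$ for $0\le r\le\tau$. Each of the processes has generator $\frac12x^2\partial_x^2$, so

$$\frac{d}{dr}\,\mathbb E\,\Psi_\lambda(U)=\frac12\,\mathbb E\Big[\gamma^{-1}U^\top Q(U)U-\sum_bU_b^2Q_{bb}(U)\Big]\ge0 .$$

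Integrating in $r$ and letting $\lambda\to0$ proves (A.1).

*Step 2: choosing the noise level.* Let $S(t)=\sum_{b<c}(t_bt_c)^\alpha$. Independence gives

$$\mathbb E\,S(\xi(\tau)\odot t)=e^{-\alpha(1-\alpha)\tau}S(t).$$

For $x>0$, put $\tau=\gamma x^2$ and $r=e^{(1/2-2\alpha)x^2}$. With $Z$ standard normal,

$$m:=\mathbb P\big(r\zeta(x^2)\ge1\big)=\mathbb P(Z\ge2\alpha x).$$

On the other hand,

$$r^{2\alpha}e^{-\alpha(1-\alpha)\tau}=e^{-2\alpha^2x^2}\,e^{-\alpha[\alpha(1+\rho)-\rho]x^2}.$$

The bracket is positive, while $m$ is of order $x^{-1}e^{-2\alpha^2x^2}$. We can therefore fix $x=x(\rho,\alpha)$ so that the last display is at most $m/4$.

*Step 3: an extremal point.* Assume $\Psi(\mathbf 1)>4\delta$, and let

$$A=\sup_{t>0}\frac{\bar\Psi(t)-2\delta}{S(t)}\ \ge\ \frac{\Psi(\mathbf 1)}{B^2}.$$

Wherever the numerator is positive, $t_{(2)}\ge\delta/\Pi$, and so $S(t)\ge(\delta/\Pi)^{2\alpha}$. In particular, $A$ is finite.

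Choose $t$ with $\bar\Psi(t)-2\delta\ge AS(t)/2$. Applying (A.1) at $rt$ gives

$$\frac m2AS(t)\le\mathbb E\,\bar\Psi\big(r\zeta(x^2)t\big)\le\mathbb E\,\bar\Psi\big(r\xi(\tau)\odot t\big)\le2\delta+\frac m4AS(t).$$

Hence $A\le8m^{-1}\delta(\Pi/\delta)^{2\alpha}$, which proves the lemma. ∎

### A.3. Proof of Corollary 1

If $\bar z$ is obtained from $z$ by exactly minimizing over block $b$, then for every block $c$,

$$\|\nabla_cF(z)-\nabla_cF(\bar z)\|^2\le2L_c\,\delta_b(z).\tag{A.2}$$

This is a case of a standard inequality (Kamri et al. 2025, Lemma 2.2). To see it, take a gradient step in block $c$ from $z$ on the function $F-\langle\nabla F(\bar z),\cdot\rangle$. That function is minimized at $\bar z$, and at $z$ it exceeds its minimum by $\delta_b(z)$.

Let $v=w-z$. For each $c$ with $v_c\ne0$, (A.2) with $b=c$ gives $\|\nabla_cF(z)\|\le\sqrt{2L_c\delta}$. If $\delta=0$, convexity now finishes the proof.

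Otherwise, let $b$ index the largest entry of $t\in[0,1]^B$. Take $\bar z$ as above if $v_b\ne0$, and $\bar z=z$ if $v_b=0$. The tangent plane at $\bar z$ gives

$$F(z+t\odot v)\ge F(\bar z)+\sum_{c\ne b}t_c\langle\nabla_cF(\bar z),v_c\rangle\ge F(z)-\delta-\sqrt{8B\delta}\,\|v\|_L\,t_{(2)} .$$

Lemma 1 with $\Pi=\sqrt{8B\delta}\,\|v\|_L$ completes the proof. ∎

### A.4. Proofs of Theorems 1 and 2

Put $\beta_0=\alpha/(1-\alpha)$. This decreases to $\rho$ as $\alpha$ decreases to $\rho/(1+\rho)$. In the strongly convex case, Assumption 2 gives

$$\|z-\theta^*\|_L^2\le2\kappa\Delta(z)/\gamma .\tag{A.3}$$

*Random start.* The first inner loop of a pass from $z$ decreases $F$ by at least $\max_b\delta_b(z)/(2B)$ in expectation. Corollary 1 with $w=\theta^*$, together with (A.3), gives

$$\max_b\delta_b(z)\ge c\kappa^{-\beta_0}\Delta(z).\tag{A.4}$$

This proves Theorem 1(b).

In the convex case, $\nabla^2F\preceq B\,D(\nabla^2F)$ implies $\Delta(z)\le BR^2/2$ on the initial sublevel set. Corollary 1 then gives $\max_b\delta_b(z)\ge c\Delta(z)^{1+\beta_0}R^{-2\beta_0}$. By Jensen's inequality, $e_k=\mathbb E\Delta(\theta^k)/R^2$ satisfies $e_{k+1}\le e_k-c'e_k^{1+\beta_0}$. Thus $e_k^{-\beta_0}$ grows by at least $\beta_0c'$ in each pass, which proves the random-start bound of Theorem 2.

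*Estimates for one cyclic pass.* Let $z^0,\dots,z^B$ be the successive points of a pass. Put $g_b=F(z^{b-1})-F(z^b)$ and $g=\sum_bg_b$. Let $\bar z^b$ be an exact minimizer over block $b$ from $z^{b-1}$. Assumption 3 gives

$$\delta_b(z^{b-1})\le2g_b,\qquad\delta_b(z^b)\le g_b.\tag{A.5}$$

Consider the chain $z^0,\bar z^1,z^1,\dots,\bar z^B,z^B$. By (A.2), $\nabla_cF$ changes by at most $2\sqrt{L_cg_b}$ on each link adjacent to $\bar z^b$. It vanishes at $\bar z^c$. Hence, at every point of the chain and for every $v$,

$$|\langle\nabla F,v\rangle|\le4B\sqrt g\,\|v\|_L.\tag{A.6}$$

In particular, $\Delta(z^0)\le4B\sqrt g\,R$. So $1/\Delta$ grows by at least $1/(16B^2R^2)$ in each pass, which completes Theorem 2.

For Theorem 1(a), we may assume $g>0$. Strong convexity and (A.5) give $\|z^b-z^{b-1}\|\le4\sqrt{g_b/\mu_b}$. Therefore

$$\|z^m-z^{m'}\|_L^2\le16\kappa g\qquad\text{for all }m,m'.\tag{A.7}$$

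*The exponent $(1+\rho)/2$.* Let $v=\theta^*-z^0$ and $\Delta=\Delta(z^0)$. Given $t\in[0,1]^B$, use the tangent plane at $\bar z^b$, where $t_b$ is the largest entry of $t$. Block $b$ contributes nothing to the linear term, so (A.5)–(A.7) give

$$F(z^0)-F(z^0+t\odot v)\le2g+4B\sqrt g\,\big(4\sqrt{\kappa g}+t_{(2)}\|v\|_L\big).$$

By (A.3), Lemma 1 applies with $\delta=18B\sqrt\kappa\,g$ and $(\Pi/\delta)^2=\Delta/(\gamma g)$. Since $g\le\Delta$, it yields $\Delta\le C\sqrt\kappa\,g\,(\Delta/g)^\alpha$. Rearranging gives

$$g\ge c\,\kappa^{-(1+\beta_0)/2}\,\Delta .$$

*The exponent $\rho\lceil\log_2B\rceil$.* Let $d(m,b)$ be the distance from $m$ to the set $\{b-1,b\}$. By (A.5), $d(m,b)=0$ implies $\delta_b(z^m)\le2g$.

Suppose $G=\delta_b(z^m)>2g$, so that $d=d(m,b)\ge1$. Let $w$ be the exact minimizer over block $b$ from $z^m$. Move $m$ by $\lceil d/2\rceil$ toward $\{b-1,b\}$, and call the result $m'$. Then

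$$F(z^{m'})-F(w)\ge G/2,\qquad\|z^{m'}-w\|_L^2\le2\kappa G+16\kappa g\le10\kappa G.$$

Every block $b'$ in which $z^{m'}$ and $w$ differ has $d(m',b')\le\lfloor d/2\rfloor$. By Corollary 1, one of them has $\delta_{b'}(z^{m'})\ge c\kappa^{-\beta_0}G$.

Start at $m=\lfloor B/2\rfloor$ with the block supplied by (A.4), for which $d<\lceil B/2\rceil$. After at most $\lceil\log_2B\rceil-1$ repetitions, we reach a block gap of at most $2g$. Hence

$$g\ge c\,\kappa^{-\beta_0\lceil\log_2B\rceil}\Delta(z^B).$$

Since $\Delta(z^0)=\Delta(z^B)+g$, Theorem 1(a) follows. ∎

## Supplement B. Proof of Theorem 3

The construction has three ingredients.

- A function $V$ of two variables offers a gain that requires both variables to move.
- A vector $u$, with one coordinate in each block, records the position in the cycle. We call it the *clock*. It controls extra curvature that weakens the coupling in $V$, and this curvature is always supplied by a block whose turn it is not.
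- Separable convex terms make M-BC collect the gains from only a bounded number of copies of $V$ in each pass.

Fix $0<\rho_0<\rho_1<\rho_2<\rho$. Put $\alpha=\rho_0/(1+\rho_0)$, and fix $0<\nu\le\alpha/20$. The number $B$ will depend only on these quantities. We then let $\epsilon\to0$ and write

$$\sigma=\epsilon^\nu .$$

The constants $c,C>0$ are independent of $\epsilon$, and all estimates are for sufficiently small $\epsilon$. The implied constant in an exponent $O(\nu)$ depends only on $\alpha$.

### B.1. A Function of Two Variables

**LEMMA B.1.** *There are $\nu'\in(0,\nu)$, $S_0>1$ and a smooth, positive, symmetric function $V$ on $(0,\infty)^2$ with the following properties.*

*(a) $V(S,T)\le C\min\{(ST)^\alpha,\ S^{1-\nu}T^{\nu'}\}$, and $V(S,S)\ge cS^{2\alpha}$ for $S\ge1$.*

*(b) $cV\le S\,\partial_SV\le V$, and*
$$cV\operatorname{diag}(S^{-2},T^{-2})\preceq-\nabla^2V\preceq CV\operatorname{diag}(S^{-2},T^{-2}).$$

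*(c) $-\nabla^2V\in\mathcal C_{\rho_1}$ outside $(0,S_0]^2$.*

*Proof.* Let

$$\Gamma=\{a\in(0,1-\nu]^2:\ a_1a_2=\rho_0^2(1-a_1)(1-a_2)\}.$$

This is a compact symmetric arc on the graph of a strictly convex decreasing function. It contains $(\alpha,\alpha)$, and $2\alpha\le a_1+a_2<1$ on it. One endpoint is $(1-\nu,\nu')$, with $0<\nu'<\nu$.

The function $\varphi_0(y)=\min_{a\in\Gamma}\langle a,y\rangle$ is concave and Lipschitz. Convolve it with a nonnegative radial mollifier of radius $r_0$ to obtain $\varphi$. Then $\varphi-\varphi_0$ is bounded, $\nabla\varphi$ lies in the convex hull of $\Gamma$, and $0\preceq-\nabla^2\varphi\preceq O(1/r_0)I$.

Set $V=\exp\varphi(\log S,\log T)$. With $a=\nabla\varphi$,

$$-\operatorname{diag}(S,T)\,\nabla^2V\operatorname{diag}(S,T)=V\big[\operatorname{diag}(a)-aa^\top-\nabla^2\varphi\big].$$

Parts (a) and (b) follow, using $\operatorname{diag}(a)-aa^\top\succeq(1-a_1-a_2)\operatorname{diag}(a)$.

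For (c), note that the minimizer defining $\varphi_0(y)$ is unique when $y\ne0$ and $\max(y_1,y_2)\ge0$. By homogeneity and compactness, the distance from $\nabla\varphi(y)$ to $\Gamma$ tends to zero as $\|y\|\to\infty$ in this region. For $a\in\Gamma$, the matrix $\operatorname{diag}(a)-aa^\top$ has absolute correlation $\rho_0<\rho_1$. It therefore suffices to choose first $r_0$ and then $S_0$ large. ∎

### B.2. The Clock

Choose $\delta\in(0,1)$ with $(1-\rho_1)(1-\delta)/(1+\delta)\ge1-\rho_2$. Choose a large integer $r>4$, put $B=2r+2$, and then choose $\omega>0$, so that

$$2B\omega+\frac{128}{\nu\log(r/4)}\le\frac{\nu\delta^2}{20}.\tag{B.1}$$

Pair each block $b$ with the block $b'=b\pm B/2$.

For $u\in[0,1]^B$, put $\ell_b=u_b$ and $\ell_{b+B}=1-u_b$. The indices of $\ell$ are taken modulo $2B$. The *turn vertices* of block $b$ are the point $(1,\dots,1,0,\dots,0)$ with $b$ ones, and its complement.

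Fix a smooth nonincreasing function $w$ with $|w'|\le4$ that equals 1 on $(-\infty,1/3]$ and 0 on $[2/3,\infty)$. Put

$$w_i=w\big(\log(\ell_i+\sigma)/\log\sigma\big).$$

Thus $w_i=0$ if $\ell_i\le\sigma$, and $w_i=1$ if $\ell_i\ge1/2$. Define $\Lambda$ by $(r/4)^\Lambda=1/\epsilon$, and set

$$K_j^\pm=1+\sum_{i=1}^rw_{j+B\pm i},\qquad K_j=\Big(\frac1{K_j^+}+\frac1{K_j^-}\Big)^{-1},$$

$$Y_j(u)=\Big(\frac{4K_j}r\Big)^{\Lambda}\prod_{i=1}^{2B}(\ell_i+\sigma)^\omega,\qquad Z_b=Y_b+Y_{b+B}.$$

Note that $Y_j(\mathbf 1-u)=Y_{j+B}(u)$.

**LEMMA B.2.** *(a) $0<Y_j\le1/\sigma$ everywhere.*

*(b) $Z_b+Z_{b'}\ge\sigma$ everywhere.*

*(c) Let $u$ be within $\sigma$ of a turn vertex of block $b$ in the maximum norm. Then $Y_j(u)\le2\epsilon$ for $j\in\{b,b+B\}$, and for every $j$ with $\ell_j=1$ at that vertex.*

*Proof.* The product in $Y_j$ lies in $[\sigma,2]$. Also, $K_j\le r$, and $4^\Lambda\le\sigma^{-1/2}$ by (B.1). This gives (a).

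For (b), the four indices $b,b',b+B,b'+B$ separate the remaining indices into four arcs of length $r$. Since $\ell_i+\ell_{i+B}=1$, one arc in each opposite pair has at least $r/2$ indices with $\ell_i\ge1/2$. Two such arcs are adjacent. If $j+B$ is the index between them, then $K_j\ge r/4$, so $Y_j\ge\sigma$. This $j$ is one of the four indices.

For (c), by symmetry we may assume that the zeros of $\ell$ at the vertex are $b+1,\dots,b+B$. The indices $j$ in question have $j+B\in\{b,\dots,b+B\}$. The $r$ indices on at least one side of $j+B$ are all zeros. Hence $K_j\le1$, and $Y_j\le2\epsilon$. ∎

### B.3. Combining the Two Ingredients

Put

$$\bar V(s,t)=\sigma^2V(s/\sigma,t/\sigma),\qquad P(z)=\Big(\frac z{z+\sigma}\Big)^{1-\nu},\qquad\chi=\chi_0(\sigma^2\bar V),$$

where $\chi_0$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

The ratio $e=zP'/P=(1-\nu)\sigma/(z+\sigma)$ is decreasing, so $-z^2P''\ge e(1-e)P\ge\nu eP$. Consequently,

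$$P'^2\le P|P''|/\nu,\qquad P'(z)\le P(z)/z\le z^{-\nu}/\sigma .\tag{B.2}$$

On $(0,\infty)^2\times(0,1)^B$, define

$$\Psi_b(s,t,u)=\bar V(s,t)+\chi^2\big[P(s)Z_b(u)+P(t)Z_{b'}(u)\big]+\sum_{j=1}^{2B}P(\ell_j)Y_j(u).\tag{B.3}$$

Here $s$ belongs to block $b$, $t$ belongs to block $b'$, and $u_i$ belongs to block $i$.

**LEMMA B.3.** *$-\nabla^2\Psi_b\in\mathcal C_{\rho_2}$.*

*Proof.* We show that the Hessian of everything except $\bar V$ is nearly diagonal. Dots denote derivatives along an arbitrary line. Put

$$\xi_i=\frac{\dot\ell_i}{\ell_i+\sigma},\qquad\varsigma^2=(\dot s/s)^2+(\dot t/t)^2.$$

*Step 1: derivatives of $Y_j$.* Regard $\log Y_j$ as a function of the $2B$ variables $\log(\ell_i+\sigma)$. Because $\Lambda/|\log\sigma|=1/(\nu\log(r/4))$ is constant, its partial derivatives $a_{ji}$ lie in $[\omega,C]$, and its Hessian is $O(1/|\log\sigma|)$.

Put $A_j=\sum_ia_{ji}$ and $Q_j=\sum_ia_{ji}\xi_i^2$. The Cauchy–Schwarz inequality gives

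$$\dot Y_j^2\le Y_j^2A_jQ_j,\qquad|\ddot Y_j+Y_jQ_j|\le(A_j+o(1))Y_jQ_j.\tag{B.4}$$

Call $i$ *transitional* if $\sigma^{2/3}<\ell_i+\sigma<\sigma^{1/3}$, and let $m$ be the number of such indices. Only these contribute to the derivative of $K_j$, so

$$A_j\le2B\omega+\frac4{\nu\log(r/4)}\cdot\frac m{K_j}.\tag{B.5}$$

*Step 2: a single term.* Apart from $\bar V$, (B.3) is a sum of terms $\psi=\tilde\chi^2P(z)Y_j$, where $(z,\tilde\chi)$ is $(s,\chi)$, $(t,\chi)$ or $(\ell_j,1)$. To each term attach the diagonal quadratic form

$$D_\psi=\tilde\chi^2Y_j\big(|P''|\dot z^2+PQ_j\big).$$

By (B.2) and (B.4),

$$2|P'\dot z\,\dot Y_j|\le Y_j\Big(\frac\delta4|P''|\dot z^2+\frac{4A_j}{\nu\delta}PQ_j\Big).$$

By Lemma B.1(b), the parts of $\ddot\psi$ that involve derivatives of $\chi$ are bounded by

$$CPY_j\big(\varsigma^2+\chi\varsigma\|\xi\|\big)\le\frac\delta4\psi Q_j+CPY_j\varsigma^2 .$$

These parts occur only where $\bar V\ge\sigma^{-2}$. There, $PY_j\varsigma^2\le C\sigma|\ddot{\bar V}|$. Combining the estimates gives

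$$|\ddot\psi+D_\psi|\le\frac\delta2D_\psi+\frac{5A_j}{\nu\delta}\,\psi Q_j+o(1)|\ddot{\bar V}|.\tag{B.6}$$

*Step 3: the middle term of (B.6).* If $K_j\ge m/32$, this term is at most $\delta D_\psi/4$, by (B.1) and (B.5).

Suppose instead that $K_j<m/32$. We find a much larger term that absorbs the error. Some arc of $r+1$ consecutive indices contains at least $m/4$ transitional ones. Let $j^*$ be a median of these. Every transitional $i$ has $w_{i+B}=1$. Hence $K_{j^*}^\pm\ge m/8$, and so $K_{j^*}\ge m/16$.

Moreover, $\ell_{j^*}\ge\sigma$, so $P(\ell_{j^*})\ge1/2$. The term $\psi^*=P(\ell_{j^*})Y_{j^*}$ therefore satisfies $\psi\le2^{1-\Lambda}\psi^*$. Since $A_jQ_j\le CQ_{j^*}$ and $\Lambda\to\infty$, the middle term of (B.6) is $o(1)D_{\psi^*}$.

Summing over all terms, we obtain

$$|\ddot\Psi_b+\mathcal A|\le\delta\mathcal A,\qquad\text{where }\ \mathcal A=-\ddot{\bar V}+\sum_\psi D_\psi .$$

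*Step 4: the form $\mathcal A$ lies in $\mathcal C_{\rho_1}$.* When $\max(s,t)>S_0\sigma$, this follows from Lemma B.1(c).

Otherwise $\chi=1$. By Lemma B.2(b) and symmetry, we may assume $Z_b\ge\sigma/2$. Then

$$s^2Z_b|P''(s)|\ge c\sigma(s/\sigma)^{1-\nu},\qquad s^2|\partial_s^2\bar V|\le C\sigma^2(s/\sigma)^{1-\nu}.$$

Adding $\sum_\psi D_\psi$ thus multiplies a diagonal entry of the positive definite matrix $-\nabla^2\bar V$ by at least $c/\sigma$. The only off-diagonal entry of $\mathcal A$ is the $(s,t)$ entry, and its correlation is now $O(\sqrt\sigma)$.

Lemma A.1(a) completes the proof. ∎

The function $\Psi_b$ is concave and nonnegative, so it is nondecreasing in $s$ and in $t$. Comparing it with its limit as $s\to0$, where $\bar V\to0$ and $\chi=1$, gives

$$0\le\partial_s\Psi_b\le\frac{\bar V+P(s)Z_b}{s}.\tag{B.7}$$

The symmetric bound holds for $\partial_t\Psi_b$.

### B.4. A Globally Smooth Version

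Put $\Pi=\sigma^{-6}$, $h=\Pi\epsilon$ and $\phi(x)=\Pi(\sqrt{h^2+x^2}-h)$. Then $|\phi'|<\Pi$ and $0<\phi''\le1/\epsilon$. Also, $|\phi'(x)|>\Pi/2$ whenever $|x|\ge h$. For $z=(s,t,u)\in\mathbb R^{B+2}$, define

$$G_b(z)=\min_{\hat z}\Big\{-\Psi_b(\hat z)+\sum_i\phi(z_i-\hat z_i)\Big\}.$$

The function $\Psi_b$ extends continuously to the closure of its domain and grows sublinearly, so the minimum is attained there. The minimizer $\hat z=(\hat s,\hat t,\hat u)$ is interior. Indeed, on moving inward from a boundary point, some term of (B.3) grows like the power $1-\nu$ of the distance, while the others decrease at most linearly.

Lemmas A.1(b) and B.3 now show that $G_b$ is $C^2$, with

$$\nabla^2G_b\in\mathcal C_{\rho_2},\qquad\nabla^2G_b\preceq I/\epsilon,\qquad\partial_iG_b(z)=\phi'(z_i-\hat z_i)=-\partial_i\Psi_b(\hat z).\tag{B.8}$$

Moreover, $G_b$ is invariant under $u\mapsto\mathbf 1-u$, and $G_b(s,t,u)=G_{b'}(t,s,u)$.

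Let $M$ be a number, to be specified later, that satisfies

$$E:=\sigma^2(M/\sigma)^{2\alpha}\ge\sigma^{-7},\qquad M^{2-2\alpha}\le1/\epsilon.\tag{B.9}$$

We call $(s,t)$ *unused* if it equals $\pm(h,-h)$, and *used* if it equals $(M,M)\pm(h,-h)$.

**LEMMA B.4.** *Let $u$ be a turn vertex of block $i$.*

*(a) $|G_b(s,t,u)|\le CE$ for $s,t\in[-h,M+h]$.*

*(b) $|\partial_{u_i}G_b(s,t,u)|\le C\epsilon\sigma^{-10}$ if $(s,t)$ is used or unused.*

*(c) $cE/M\le-\partial_sG_b(M+h,M-h,u)\le CE/M$.*

*(d) If $i=b$, then $0\le-\partial_sG_b(h,-h,u)\le5\epsilon\sigma^{-2}$.*

*Proof.* We first locate $\hat z$. By (B.7) and (B.8), $\hat s\ge s$ and $\hat t\ge t$.

If $\hat s\ge\max(\hat t,\epsilon)$, then (B.2), (B.7) and Lemma B.1(a) give $\partial_s\Psi_b(\hat z)\le C+2\sigma^{-3}<\Pi/2$. Hence $\hat s\le s+h$. By symmetry,

$$\max(\hat s,\hat t)\le\max(s,t,0)+h.\tag{B.10}$$

Next, let $\ell_j$ vanish at $u$, and write $\hat\ell_j$ for its value at $\hat u$. By (B.8), $\phi'(\hat\ell_j)$ is the derivative of $\Psi_b$ at $\hat z$ in the direction that increases $\ell_j$. Since $\|\nabla_u\log Y_l\|\le C/\sigma$ for every $l$,

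$$0\le\phi'(\hat\ell_j)\le P'(\hat\ell_j)Y_j(\hat u)+\frac C\sigma\sum_\psi\psi(\hat z).\tag{B.11}$$

If $\hat\ell_j\ge h$, the right side is $O(\sigma^{-3})$, which contradicts $\phi'(\hat\ell_j)>\Pi/2$. So $\|\hat u-u\|_\infty\le h\le\sigma/2$, and Lemma B.2(c) applies at $\hat u$.

(a) By (B.10) and Lemma B.1(a), $G_b\ge-\Psi_b(\hat z)\ge-CE$. Projecting $z$ onto the closed domain gives $G_b\le2\phi(h)\le1$.

(c) At a used point, $\hat s,\hat t\in[M/2,2M]$. By Lemma B.1, $\bar V$ is then of exact order $E$, so $\chi$ vanishes near $\hat z$. Lemma B.1(b) gives the claim.

(b) Let $\ell_j$ be whichever of $u_i$ and $1-u_i$ vanishes at $u$. We must bound $\phi'(\hat\ell_j)$. If $\hat\ell_j\le\epsilon^2$, it is at most $\epsilon$.

Otherwise, the first term of (B.11) is at most $2\epsilon\sigma^{-3}$. Each term $\psi(\hat z)$ is small for one of three reasons: its cutoff vanishes, its factor $Y$ is at most $2\epsilon$, or the argument of its factor $P$ is at most $2h$. Since $P(2h)\le2\epsilon\sigma^{-8}$, every $\psi(\hat z)$ is at most $2\epsilon\sigma^{-9}$. This proves (b).

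(d) Here $h\le\hat s\le2h\le\sigma$ and $\hat t-t>h$. Thus

$$\Pi/2<\partial_t\Psi_b(\hat z)\le3\sigma^{-2}\,\hat t^{-\nu},$$

which forces $\hat t\le\epsilon^3$. Lemma B.2(c) gives $Z_b(\hat u)\le4\epsilon$. Now (B.7) yields

$$\partial_s\Psi_b(\hat z)\le C\hat t^{\,1-\nu}/h+4\epsilon\sigma^{-2}\le5\epsilon\sigma^{-2}.\qquad∎$$

### B.5. The Loss and Its Trajectory

Let $N=\lfloor E\sigma^{13}/\epsilon\rfloor$. Block $b$ consists of the variables $\theta_b=(u_b,x_{b,1},\dots,x_{b,N})$. Let $\mu$ be one tenth of the constant $c$ in Lemma B.4(c). Put $\tau_b(u)=-\cos(\pi u_b)\cos(\pi u_{b'})$, and define

$$\Phi(\theta)=\frac1E\sum_{b=1}^{B/2}\sum_{j=1}^NG_b\big(Mx_{b,j}+h\tau_b,\ Mx_{b',j}-h\tau_b,\ u\big)+\frac\mu2\|u\|^2 .$$

*Coupling.* Consider the quadratic form

$$\mathcal H=\frac1E\sum_{b,j}\nabla^2G_b\big[(M\dot x_{b,j},M\dot x_{b',j},\dot u)\big]+\mu\|\dot u\|^2 .$$

It lies in $\mathcal C_{\rho_2}$, and it differs from $\ddot\Phi$ only through derivatives of the shifts $h\tau_b$. By (B.8), the terms quadratic in $\dot\tau_b$ or linear in $\ddot\tau_b$ total at most

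$$C\frac NE\Big(\frac{h^2}\epsilon+h\Pi\Big)\|\dot u\|^2\le C\sigma\|\dot u\|^2 .$$

By the Cauchy–Schwarz inequality, the cross terms are $O(\sqrt\sigma)\mathcal H$. Lemma A.1(a) therefore gives $\nabla^2\Phi\in\mathcal C_\rho$.

*The intended trajectory.* For $1\le k\le k^*=\lfloor N/2\rfloor$, let $i=2k-1$ if $b\le B/2$, and let $i=2k$ otherwise. Define the value $\vartheta_b^k$ of block $b$ by

$$u_b=k\bmod2,\qquad x_{b,j}=\mathbf 1\{j\le i\}.$$

Put $\vartheta_b^0=0$. Consider the point $(\vartheta_1^k,\dots,\vartheta_b^k,\vartheta_{b+1}^{k-1},\dots,\vartheta_B^{k-1})$, and let $g_b^k$ be the value of $-\nabla_b\Phi$ there.

At this point, $u$ is a turn vertex of block $b$, and all the shifts have zero gradient. The shift is $+h$ in the arguments that belong to block $b$, and $-h$ in those of block $b'$. Block $b'$ has $x_{b',j}=\mathbf 1\{j\le i-1\}$.

The $x_{b,j}$ entry of $g_b^k$ therefore equals $\lambda_1$ for $j<i$, $\lambda_2$ for $j=i$, and $\lambda_3$ for $j>i$. These numbers do not depend on $k$, by invariance under $u\mapsto\mathbf 1-u$. Lemma B.4(c,d), convexity and (B.9) give

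$$10\mu\le\lambda_1\le C,\qquad0\le\lambda_2\le\lambda_3\le\frac{5M\epsilon}{E\sigma^2}\le5\epsilon^{1/2}\sigma^{-4}=o(1).$$

For each pair of blocks, at most one copy of $G$ is neither used nor unused. By Lemma B.4(b), the $u_b$ entry of $g_b^k$ is

$$-\mu u_b+O\big((N\epsilon\sigma^{-10}+\Pi)/E\big)=-\mu u_b+o(1).$$

*Separable terms.* We now construct a strongly convex $f_b$ with $\nabla f_b(\vartheta_b^k)=g_b^k$ for $1\le k\le k^*$. Put $\tilde g^k=g_b^k-\mu\vartheta_b^k$ and $d^k=\tilde g^{k+1}-\tilde g^k$.

The $u_b$ entry of $d^k$ has absolute value $2\mu+o(1)$. Its only other nonzero entries are at $j=i,i+1,i+2$, where they equal

$$\lambda_1-\lambda_2,\qquad\lambda_1-\lambda_3-\mu,\qquad\lambda_2-\lambda_3-\mu .$$

Consequently,

$$\langle d^k,\vartheta_b^l\rangle\le\lambda_1+2\mu+o(1)\quad(l\le k),\qquad\langle d^k,\vartheta_b^l\rangle\ge2\lambda_1-4\mu-o(1)\quad(l>k).$$

Since $\lambda_1\ge10\mu$, some threshold $c_k$ separates these two ranges with margin $\mu$ on each side.

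Let $\varrho$ be a smooth convex function with $\varrho'=0$ on $(-\infty,-\mu]$ and $\varrho'=1$ on $[\mu,\infty)$. Define

$$f_b(\theta_b)=\frac\mu2\|\theta_b\|^2+\langle\tilde g^1,\theta_b\rangle+\sum_{k=1}^{k^*-1}\varrho\big(\langle d^k,\theta_b\rangle-c_k\big).$$

The gradients telescope to $\nabla f_b(\vartheta_b^k)=g_b^k$. Also, $\mu I\preceq\nabla^2f_b\preceq CNI$.

Finally, let $\varpi$ be a smooth convex function with bounded second derivative that vanishes on $[0,1]$ and satisfies $\varpi(y)\ge y^2-C$. The loss is

$$F=\Phi+\sum_bf_b(\theta_b)+N\sum_b\varpi(u_b).$$

The added terms are convex and separable, so $F$ satisfies Assumption 2. Condition (B.9) implies $E\le\min(M,1/\epsilon)$. Together with (B.8), this gives

$$\mu\|\dot\theta\|^2\le\ddot F\le C\Big(\frac{M^2}{E\epsilon}\|\dot x\|^2+\epsilon^{-2}\|\dot u\|^2\Big).\tag{B.12}$$

In particular, $F$ satisfies Assumption 1.

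At every intended update, the gradient of $F$ in the updated block vanishes. Hence cyclic M-BC with exact block minimization, started at $\theta^0=\vartheta^1$, has $\theta^k=\vartheta^{k+1}$ for $k<k^*$.

*Slow progress.* Each update moves a distance of at least 1, so it decreases $F$ by at least $\mu/2$. Therefore $\Delta(\theta^0)\ge cN$.

On the other hand, each pass decreases $F$ by at most $C$. A pass replaces $u$ by $\mathbf 1-u$, which leaves the shifts and the functions $G_b$ unchanged. It alters the $x$ arguments of only $O(B)$ copies, each of which contributes at most $C$ by Lemma B.4(a). The term $\mu\|u\|^2/2$ changes by $\mu B/2$, and

$$f_b(\vartheta_b^{k+1})-f_b(\vartheta_b^k)\ge\langle g_b^k,\vartheta_b^{k+1}-\vartheta_b^k\rangle\ge-2\mu .$$

It follows that, for some $c'>0$,

$$\Delta(\theta^k)\ge\tfrac12\Delta(\theta^0)\ge c'N\qquad\text{for all }k\le c'N.\tag{B.13}$$

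### B.6. Choice of the Parameters

*Proof of Theorem 3(a).* Take $M^{2-2\alpha}=1/\epsilon$. Since $\alpha/(1-\alpha)=\rho_0$, we have $E=\sigma^{2-2\alpha}\epsilon^{-\rho_0}$, and (B.9) holds. Then

$$N\ge\epsilon^{-1-\rho_0+16\nu}.$$

By (B.12), every block has condition number at most $\epsilon^{-2-3\nu}$.

Given $\beta<(1+\rho)/2$, choose $\rho_0$ close to $\rho$ and $\nu$ small, so that

$$\frac{1+\rho_0-16\nu}{2+3\nu}>\beta .$$

This fixes $B$. For large $\kappa$, set $\epsilon=\kappa^{-1/(2+3\nu)}$. Then $c'N\ge\kappa^\beta$, and (B.13) proves the claim. ∎

*Proof of Theorem 3(b).* Choose $M$ so that $E=\sigma^{-7}$. Then (B.9) holds, $M=\epsilon^{-O(\nu)}$, and $N=\lfloor\epsilon^{-1+6\nu}\rfloor$.

At the starting point $(x^0,u^0)$, (B.8) gives $\|\nabla_xF\|\le CM\sqrt N$ and $\|\nabla_uF\|\le CN$. On the initial sublevel set, strong convexity and the terms $N\varpi(u_b)$ imply

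$$\frac\mu2\|x-x^0\|^2+N(\|u\|^2-C)\le CM\sqrt N\,\|x-x^0\|+CN\|u-u^0\| .$$

Thus $\|x-x^0\|^2+N\|u\|^2\le CM^2N$ on that set.

Now use $\sqrt N\,u$ as the coordinate in place of $u$. This affects neither Assumption 2 nor exact block minimization. In the new coordinates, (B.12) gives $L_b\le\epsilon^{-1-O(\nu)}$, and hence $R^2\le\epsilon^{-2-O(\nu)}$.

For large $k$, set $\epsilon=k^{-1/(1-7\nu)}$, so that $k\le c'N$. By (B.13),

$$\Delta(\theta^k)\ge R^2\epsilon^{1+O(\nu)}\ge R^2k^{-1-O(\nu)}.$$

Choosing $\nu$ small in terms of $q$ and $\alpha$ completes the proof. ∎

## References

- A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.
- J. C. Bezdek, R. J. Hathaway, R. E. Howard, C. A. Wilson, and M. P. Windham. Local convergence analysis of a grouped variable version of coordinate descent. *Journal of Optimization Theory and Applications*, 54(3):471–477, 1987.
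- J. W. Both. On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404, 2019.
- W. Ha and R. F. Barber. Alternating minimization and alternating descent over nonconvex sets. arXiv:1709.04451, 2017.
- M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Mathematical Programming*, 163:85–114, 2017.
- C. Jeong, Z. Xu, A. S. Berahas, E. Byon, and K. Cetin. Multi-block parameter calibration in computer models. *INFORMS Journal on Data Science*, 2023.
- J.-P. Kahane. Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*, 9(2):105–150, 1985.
- Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675, 2025.
- M. C. Kennedy and A. O'Hagan. Bayesian calibration of computer models. *Journal of the Royal Statistical Society: Series B*, 63:425–464, 2001.
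- C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA Journal of Numerical Analysis*, 39(3):1246–1275, 2019.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.
- P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52:245–255, 1994.
- M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.
- G. K. Smyth. Partitioned algorithms for maximum likelihood and other non-linear estimation. *Statistics and Computing*, 6:201–216, 1996.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.
- X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Mathematics of Computation*, 71:105–124, 2002.
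- A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.
- J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *Journal of the American Mathematical Society*, 15:573–597, 2002.
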